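# A Short Note on Cancelling Almost Every Known Support in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a part $T$ of the support of a signal is known, its contribution can be projected out of the measurements. This note asks what this cancellation does to the restricted isometry constants of a fixed $m\times n$ sensing matrix, when $T$ is typical and the rest of the support is chosen by an adversary who has seen $T$.

We answer for every sufficiently incoherent unit-norm tight frame. Up to an arbitrarily small error, cancelling $s$ columns multiplies the deviation from isometry of every small set of remaining columns by $n/(n-s)$, even when $s=(1-o(1))m$. We also determine the optimal constants of the associated stable embedding, which undergo a phase transition.

As a consequence, for almost every $T$, innovative Basis Pursuit DeNoise (*i*BPDN) is instance optimal as soon as $\sqrt2\,\delta_{2k}+s/n$ is bounded away from $1$ from below. No isometry constant of order $s$ is involved, and the noise amplification is of optimal order.

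## 1. Introduction

Vaswani and Lu [1] proposed to recover a signal whose support is partly known by minimizing its $\ell_1$-norm outside of the known part $T$. Jacques [2] extended this method to noisy measurements under the name *i*BPDN. With $s=\#T$, he proved it stable for signals having $k$ significant entries outside of $T$, the *innovation*, provided that
$$\delta_{2k}^2+2\delta_{s+2k}<1 .$$
He also compared it with the *cancel-then-recover* strategy of Davenport et al. [3]. That strategy needs only a stable embedding attached to the one set $T$, and [2] leaves open how much smaller than $\delta_{s+2k}$ the radius of this embedding can be.

This suggests a question about the cancellation itself. *Given a matrix whose Restricted Isometry Property (RIP) is known at order $2k$ only, what are its isometry constants once a typical set of $s\gg k$ columns has been projected out?*

Gaussian matrices drawn independently of $T$ are well understood [4, 5]. For a fixed matrix, the only randomness lies in $T$, and it must serve for exponentially many innovations at once. The closest recovery guarantees that we know [7, 8] treat one innovation support at a time, use random signs for $\ell_1$ recovery, and stop at $s$ of order $m/\log n$.

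Theorem 1 below answers the question for incoherent tight frames, simultaneously for all innovations, and for $s$ close to $m$. Theorem 2 draws the consequence for *i*BPDN. Earlier results and the origin of our tools are discussed in Section 8.

## 2. Framework and Notations

For $u\in\mathbb R^n$ and $S\subset\{1,\dots,n\}$, the vector $u_S$ keeps the entries of $u$ in $S$, and $u^k$ keeps its $k$ largest entries in amplitude. We write $\Sigma_k$ for the $k$-sparse vectors and $\Sigma_T$ for the vectors supported in $T$. The canonical basis is $(\mathbf e_i)$.

The columns of $\Phi$ indexed by $S$ form $\Phi_S$. For a symmetric matrix $M$, its blocks are $M_{S,S'}$, and $M_S=M_{S,S}$. The operator norm is $\|M\|$, the semidefinite order is $\preceq$, and a scalar $z$ also stands for $z\,\mathrm{Id}$.

The compressibility of a signal $x$ outside of $T$ is measured, as in [2], by
$$e_0=k^{-1/2}\,\|x_{T^c}-(x_{T^c})^k\|_1 .$$

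## 3. Sensing Model

We observe $y\in\mathbb R^m$ with $\|y-\Phi x\|_2\le\epsilon$. The matrix $\Phi\in\mathbb R^{m\times n}$ is a deterministic *unit-norm tight frame*: its columns have norm one and
$$\Phi\Phi^\top=\rho\,\mathrm{Id},\qquad \rho=n/m .$$
We assume $\rho\ge2$ throughout. The Gram matrix $G=\Phi^\top\Phi$ satisfies $G^2=\rho G$. The RIP radius and the coherence are
$$\delta_{2k}=\max_{\#S\le 2k}\|G_S-1\|,\qquad \mu=\max_{j\ne l}|G_{jl}| .$$
Since $\sum_{l\ne j}G_{jl}^2=\rho-1$, we have $\mu^2\ge 1/(2m)\ge1/n$.

For $1\le s<m$ we set
$$p=\frac sn,\qquad \eta=1-\frac sm,\qquad \beta=\frac{s(n-m)}{m(n-s)} .$$
Thus $p<1/2$, $p\le\beta$ and $1-\beta=\eta/(1-p)\in[\eta,2\eta]$.

## 4. Cancelling the Known Support

Let $\Omega=\Phi_T$, and let $P_{\Omega^\perp}$ project orthogonally onto the complement of its range. The normalized cancelled matrix is
$$\widetilde\Phi=(1-\beta)^{-1/2}P_{\Omega^\perp}\Phi_{T^c}.$$
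The reconstruction program of [2] is
$$x^*\in\operatorname*{argmin}_u\|u_{T^c}\|_1\quad\text{s.t.}\quad\|y-\Phi u\|_2\le\epsilon. \tag{iBPDN}$$
Minimizing the residual over the free variable $u_T$ shows that $x^*_{T^c}$ solves the ordinary Basis Pursuit DeNoise (BPDN) program with matrix $\widetilde\Phi$, data $(1-\beta)^{-1/2}P_{\Omega^\perp}y$ and noise level $(1-\beta)^{-1/2}\epsilon$. This reduction is known [4]. What is missing is the RIP of $\widetilde\Phi$.

## 5. Isometry Constants after Cancellation

For $\sqrt\beta\le b\le1$, define
$$f_\pm(b)=(1-p)(1\pm b)(1\pm\beta/b).$$
The function $f_+$ increases and $f_-$ decreases, both with slope at most $\eta$ in absolute value.

**Theorem 1.** *For every $\xi\in(0,1)$ there is a constant $A=A(\xi)$ with the following property. Assume that $\delta_{2k}\le(1-\xi)(1-p)$ and*
$$k\,\mu^2\log^7 n\le(\eta/2)^A. \tag{1}$$
*Then, for all but a fraction $n^{-8}$ of the sets $T$ of size $s$, the following holds for every $S\subset T^c$ with $1\le\#S\le2k$.*

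*(i) The cancelled matrix satisfies*
$$\Big\|\,\widetilde\Phi_S^\top\widetilde\Phi_S-1-\frac{n}{n-s}\,(G_S-1)\Big\|\le\xi .$$

*(ii) Let $1-d_-$ and $1+d_+$ be the extreme eigenvalues of $G_S$, and let $b_\pm=\max\{\sqrt\beta,\ d_\pm/(1-p)\}$. Then*
$$|\lambda_{\min}(G_{T\cup S})-f_-(b_-)|\le\xi\eta^2,\qquad|\lambda_{\max}(G_{T\cup S})-f_+(b_+)|\le\xi\eta^2 .$$

*Proof.* We reveal $T$ one index at a time and follow a Schur complement of $G$ (Step 1). We control its entries (Step 2), its norm (Step 3), and its quadratic form on all sparse vectors (Steps 4 and 5). Step 6 concludes.

Fix $\theta\le\xi/30$ with $1/\theta$ an integer. Put $\Lambda=\log n$ and $\omega=1-\sqrt\beta\in[\eta/2,2\eta]$. The letter $C$ denotes constants depending only on $\theta$, and $\Gamma$ denotes quantities of the form $(2/\eta)^C$. They may change from line to line unless they carry an index. They never depend on $A$, which is chosen last. By (1), we may therefore assume for each $\Gamma$ below that
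$$\Gamma k\mu^2\Lambda^7\le1,\qquad\Gamma\mu\Lambda^3\le1,\qquad\Gamma\Lambda^7\le n. \tag{2}$$

### Step 1. Schur complements along explicit curves

For any set $T$ with complement $U$, and any real $z$ outside the spectrum of $G_T$, let
$$Q=Q(T,z)=G_U-G_{U,T}(G_T-z)^{-1}G_{T,U}.$$
For $S\subset U$, the matrix $Q_S-z$ is the Schur complement of $G_T-z$ in $G_{T\cup S}-z$. Hence, if $\chi=\pm1$ and $\chi(G_T-z)\succ0$,
$$\chi(G_{T\cup S}-z)\succ0\iff\chi(Q_S-z)\succ0. \tag{3}$$
Moving an index $i$ from $U$ to $T$ deletes row and column $i$, and changes the other entries by
$$\Delta_iQ_{jl}=-c_i\,Q_{ji}Q_{il},\qquad c_i=(Q_{ii}-z)^{-1}. \tag{4}$$

With $B=G_{T,U}$, the blocks of $G^2=\rho G$ read
$$BB^\top=G_T(\rho-G_T),\qquad BG_U=(\rho-G_T)B,\qquad G_U^2=\rho G_U-B^\top B.$$
Substituting them gives $\rho Q-Q^2=-z(\rho-z)B^\top(G_T-z)^{-2}B$, that is,
$$z(1-z/\rho)\,\partial_zQ=Q-Q^2/\rho. \tag{5}$$

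Let $L=\Gamma_0\Lambda$, with $\Gamma_0$ fixed in Step 3. We call $z$ *$\chi$-safe* for $T$ if $\chi(G_T-z)\succ0$ and $\|Q(T,z)\|\le\rho L$. Whenever $\chi(G_T-\zeta)\succ0$ and $\chi(\zeta-z)\ge0$,
$$\chi Q(T,\zeta)\preceq\chi Q(T,z)\preceq\chi G_U. \tag{6}$$
Since $0\preceq G_U\preceq\rho$, every such $z$ is safe if $\zeta$ is.

Give each index an independent exponential clock of rate $1/\rho$. Let $T_t$ be the set of indices that have rung by time $t$, and $U_t$ its complement. Put
$$q=e^{-t/\rho},\qquad\beta_t=(\rho-1)(1/q-1),$$
and stop at the time $t_*$ where $q=1-p$, so that $\beta_{t_*}=\beta$. As $\dot\beta_t\ge1/2$, we have $t_*\le2$. All "first times" below are infima over $[0,t_*]$, with $\inf\emptyset=\infty$.

The event $\#T_{t_*}=s$ has probability at least $1/(n+1)$, because $s$ is the mode of this binomial variable. Given that event, $T_{t_*}$ is uniform. It thus suffices to prove (i) and (ii) for $T_{t_*}$ outside an event of probability $n^{-10}$.

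For a real parameter $b$ with $\sqrt\beta+\theta\omega\le|b|\le1$ and sign $\chi$, define the functions of time
$$g=1-\frac{\beta_t}b,\qquad z=q(1-b)g,\qquad\sigma=g-z=qg\Big(b+\frac{\beta_t}{\rho-1}\Big),$$
$$c=\frac1\sigma,\qquad\ell=c\Big(1-\frac{2g}\rho\Big),\qquad W=\frac{\rho-1}{\rho}\,\frac{\sigma^2}{q\,(b^2-\beta_t)} .$$
We write $z_b$ when the parameter matters. For $b>0$, we have $z_b(t_*)=f_-(b)$ and $z_{-b}(t_*)=f_+(b)$.

One checks that $\rho-g=(\rho-1)\sigma/(bqg)$ and $\rho-z=(\rho-1+b)\sigma/(bg)$. Differentiation then gives
$$\dot g=-cg\Big(1-\frac g\rho\Big),\qquad\dot z=-cz\Big(1-\frac z\rho\Big),\qquad\frac{d}{dt}\frac\sigma q=-\ell\,\frac\sigma q,\qquad\dot W=-\Big(2\ell+\frac1\rho\Big)W+c^2W^2. \tag{7}$$

We also have $0<g\le2$, $0\le z\le\rho$, $|b|\ge\theta$, and
$$2\chi\sigma\ \ge\ |b|-\beta_t\ \ge\ b^2-\beta_t\ \ge\ \theta^2(1-\beta_t).$$
With $\gamma(t)=1/(1-\beta_t)$, it follows that
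$$|c|+|\ell|+c^2W\le C\gamma\le\Gamma,\qquad\Gamma^{-1}\le W\le\Gamma,\qquad\exp\Big(C\int_0^{t_*}\gamma\Big)\le\Gamma. \tag{8}$$
By (5) and (7), between two rings the matrix $Q=Q(T_t,z(t))$ obeys
$$\dot Q=-c\,(Q-Q^2/\rho). \tag{9}$$

### Step 2. The entries

Let $H$ be $Q$ with its diagonal set to zero. For $j,l\in U_t$, put
$$E=\max_{j,l}|(Q-g)_{jl}|,\qquad w_j=\frac1\rho\sum_lH_{jl}^2,\qquad\kappa_j=\frac1\rho\sum_lH_{jl}^4,\qquad\kappa=\max_j\kappa_j.$$

**Lemma 1.** *Fix $b$, and let $\tau_b$ be the first time $z_b(t)$ is not $\chi$-safe for $T_t$. There is $\nu=\Gamma\mu\sqrt\Lambda$, independent of $b$, such that with probability at least $1-n^{-20}$ we have $E\le\nu$ and $\max_jw_j\le2W$ for all $t\le\min(\tau_b,t_*)$.*

*Proof.* Let $\nu=K'\mu\sqrt\Lambda$, where $K$ and $K'$ are of type $\Gamma$ and will be chosen in this order. Let $\tau'$ be the minimum of $\tau_b$ and of the first failure time of
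$$E\le\nu,\qquad\max_jw_j\le2W,\qquad\kappa\le K\mu^2. \tag{10}$$
Before $\tau'$, we have $\|H\|\le2\rho L$ and $|c_i-c|\le2c^2E\le|c|/2$. In particular, a jump at $\tau'$ is well defined.

We freeze a quantity $Y$ indexed by $j$, or by $j,l$, when one of its indices rings. Up to $\tau'$ included, $Y$ is the sum of its initial value, of the integral of its *drift* $\dot Y+\rho^{-1}\sum_i\Delta_iY$, and of a martingale.

Freedman's inequality [18, Lemma 2.1] states that a martingale starting at $0$, with jumps at most $J$ and predictable variation at most $V$, ever exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2V+2Ju))$. So if $|\Delta_iY|\le J$ and $\rho^{-1}\sum_i(\Delta_iY)^2\le V$ before $\tau'$, the martingale part of $Y$ stays below
$$C(\sqrt{V\Lambda}+J\Lambda) \tag{11}$$
with probability at least $1-n^{-25}$. We assume this for all entries of $Q$ and all $w_j,\kappa_j$.

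*Entries.* Set $\ell_{jl}=c\,(1-(Q_{jj}+Q_{ll})/\rho)=\ell+O(\Gamma\nu)$. For $j\ne l$, equation (9) reads
$$\dot H_{jl}=-\ell_{jl}H_{jl}+\frac c\rho(H^2)_{jl},\qquad\dot Q_{jj}=-cQ_{jj}\Big(1-\frac{Q_{jj}}\rho\Big)+\frac c\rho(H^2)_{jj}. \tag{12}$$
The jumps are $-c_iH_{ji}H_{il}$. In the drifts, the last terms of (12) are therefore replaced by $\rho^{-1}\sum_i(c-c_i)H_{ji}H_{il}$, which is at most $4c^2WE$ in modulus. By (7) and (8), the drift of $(Q-g)_{jl}$ is at most $C\gamma E$ in modulus.

The jumps are at most $2|c|\nu^2$, and Cauchy–Schwarz gives $\rho^{-1}\sum_i(\Delta_iQ_{jl})^2\le4c^2\kappa$. Gronwall's lemma yields
$$E\le\Gamma_1\big(\mu+\mu\sqrt{K\Lambda}+\nu^2\Lambda\big), \tag{13}$$
with $\Gamma_1$ independent of $K$ and $K'$.

*Row sums.* Fix $j$ and $r\in\{2,4\}$, and let $Y=\rho^{-1}\sum_lH_{jl}^r$. Define $v_l=H_{jl}^{r-1}$ and $F=Hv/\rho$. Since $\rho^{-1}\|v\|_2^2\le\Gamma\nu^{2r-4}$,
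$$\|F\|_\infty\le\Gamma\nu^{r-2},\qquad\rho^{-1}\|F\|_2^2\le\Gamma L^2\nu^{2r-4}. \tag{14}$$
Expanding the $r$-th powers gives
$$\Delta_iY=-H_{ji}^r/\rho-rc_iH_{ji}F_i+R_i,$$
where
$$R_i=c_i^2H_{ji}^2\,(w_i-H_{ij}^2/\rho)\quad(r=2),\qquad0\le R_i\le11\,c_i^2H_{ji}^2\,\kappa\quad(r=4).$$
The last bound uses $0\le(u-h)^4-u^4+4u^3h\le8u^2h^2+3h^4$, Cauchy–Schwarz, and $|c_iH_{ji}|\le1$.

By (12),
$$\dot Y=-r\ell Y+\frac{rc}\rho\sum_iH_{ji}F_i+O(\Gamma\nu^{r-1}).$$
In the drift, the terms containing $F$ combine into $r\rho^{-1}\sum_i(c-c_i)H_{ji}F_i$, which is $O(\Gamma L\nu^{r-1})$ by (14). The drift of $Y$ is thus
$$-\Big(r\ell+\frac1\rho\Big)Y+\frac1\rho\sum_iR_i+O(\Gamma L\nu^{r-1}). \tag{15}$$
Moreover $|\Delta_iY|\le\Gamma|H_{ji}|(|F_i|+\nu^{r-1})$. By (14), we may take $J=\Gamma\nu^{r-1}$ and $V=\Gamma L^2\nu^{2r-2}$ in (11). The martingale part is then at most $\Gamma\nu^{r-1}\Lambda^{3/2}$.

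For $r=4$, the martingale and the integrated error in (15) total at most $\Gamma\mu^3\Lambda^3\le\mu^2$. As $\kappa(0)\le\mu^2$, we get
$$\kappa(t)\le2\mu^2+C\int_0^t\gamma\kappa ,$$
with $C$ independent of $K$ and $K'$. By Gronwall's lemma and (8), $\kappa\le K\mu^2/2$ for a suitable $K$. We then take $K'=6\Gamma_1\sqrt K$. Since $\nu^2\Lambda\le\mu$ by (2), the bound (13) gives $E\le\nu/2$.

For $r=2$, let $E'=\max_j|w_j-W|$, so that $E'(0)=0$. We have $|\rho^{-1}\sum_iH_{ji}^2w_i-W^2|\le3WE'$. Comparing (15) with (7), the drift of $w_j-W$ is at most $C\gamma E'+\Gamma L\nu$ in modulus. Hence $E'\le\Gamma\mu\Lambda^2\le W/2$.

The three inequalities (10) therefore hold strictly up to $\min(\tau',t_*)$ included. By right-continuity, $\tau'=\tau_b$. ∎

### Step 3. The norm

Consider the grid
$$\mathcal B=\{\pm(\sqrt\beta+u\omega):\ u\in[\theta,1]\cap\theta n^{-4}\mathbb Z\}.$$
It has at most $n^5$ points. Let $\mathcal B'$ be its part where $|b|\ge\sqrt\beta+2\theta\omega$.

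**Lemma 2.** *For a suitable $\Gamma_0$, with probability at least $1-2n^{-15}$, the conclusion of Lemma 1 holds for all $b\in\mathcal B$, and $\tau_b=\infty$ for all $b\in\mathcal B'$.*

*Proof.* Fix $\chi$. We use a barrier that moves slightly faster than the curves of Step 1:
$$b(t)=\chi\big(\sqrt\beta+(1+t/2)\theta\omega\big),\qquad\zeta(t)=z_{b(t)}(t),\qquad\widehat Q=Q(T_t,\zeta(t)).$$
In this proof, $g$ and $c$ are evaluated at $b(t)$. We have
$$\partial_bz=-q(1-\beta_t/b^2)\in[-1,-1/\Gamma],$$
and, for $|b|\le1-\omega/2$,
$$z(1-z/\rho)=q(1-b)\,\frac\sigma b\,\frac{\rho-1+b}\rho\in[1/\Gamma,\Gamma]. \tag{16}$$
It follows that $\dot\zeta=-\hat c\,\zeta(1-\zeta/\rho)$, where $\hat c$ has sign $\chi$ and
$$|c|+1/\Gamma_2\le|\hat c|\le\Gamma_2 .$$
Let $\hat\tau$ be the first time $\zeta$ is not $\chi$-safe. By (6), it suffices to show that $\hat\tau=\infty$.

Suppose that the conclusion of Lemma 1 holds on all of $\mathcal B$, and let $t<\hat\tau$. Choose $b\in\mathcal B$ of sign $\chi$ with $0\le|b|-|b(t)|\le n^{-4}$. By (6), $z_b$ is safe on $[0,t]$, so Lemma 1 applies to it at time $t$. All points between $z_b(t)$ and $\zeta(t)$ are safe as well. By (5) and (16),
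$$\|\widehat Q-Q(T_t,z_b(t))\|\le\Gamma\rho L^2n^{-4}\le n^{-2}.$$
Consequently, for all $i\in U_t$,
$$|\widehat Q_{ii}-g|\le2\nu,\qquad\rho^{-1}\|\widehat Q\mathbf e_i\|_2^2\le\Gamma_3. \tag{17}$$
Neither $\Gamma_2$ nor $\Gamma_3$ depends on $\Gamma_0$.

On the whole probability space, let $\tau''$ be the minimum of $\hat\tau$ and of the first failure time of (17). Before $\tau''$, the numbers $c_i=(\widehat Q_{ii}-\zeta)^{-1}$ have sign $\chi$, and $|c_i|\le|c|+\Gamma\nu$. Between rings, $\zeta$ moves away from the spectrum of $G_{T_t}$. By (3), we thus have $\chi(G_{T_t}-\zeta)\succ0$ up to $\tau''$ included.

Let $X=-\chi\widehat Q/\rho$. By (6), $X\succeq-1$. Between rings, $\dot X=-\hat cX-|\hat c|X^2$. When $i$ rings, $X$ receives the increment
$$J_i=\rho|c_i|\,X\mathbf e_i\mathbf e_i^\top X,\qquad0\preceq J_i\preceq\Gamma_2\Gamma_3,$$
and then loses a row and a column.

Consider $\Psi=\operatorname{tr}e^{\alpha X}$, with $0<\alpha\le1/(\Gamma_2\Gamma_3)$. The deletion decreases $\Psi$, by interlacing. For the increment, we use the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ and the bound $e^{\alpha J_i}\preceq1+\alpha(1+\alpha\Gamma_2\Gamma_3)J_i$. The drift of $\Psi$ is then at most
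$$\alpha\operatorname{tr}\Big[e^{\alpha X}\Big(-\hat cX-\big(|\hat c|-(1+\alpha\Gamma_2\Gamma_3)(|c|+\Gamma\nu)\big)X^2\Big)\Big].$$
Take $\alpha=1/(4\Gamma_2^3\Gamma_3)$. By (2), the coefficient of $-X^2$ is at least $1/(2\Gamma_2)$. Since $\Gamma_2|u|-u^2/(2\Gamma_2)\le\Gamma_2^3$ for all real $u$, the drift is at most $\Psi$.

So $e^{-t}\Psi$, stopped at $\tau''$, is a nonnegative supermartingale starting below $en$. With probability at least $1-n^{-20}$, we get $\lambda_{\max}(X)\le24\Lambda/\alpha$ up to $\tau''$ included. Choose $\Gamma_0=25/\alpha$. Both conditions defining safety then hold strictly up to that time.

On the event of Lemma 1 we showed that $\tau''=\hat\tau$, so right-continuity forces $\hat\tau=\infty$. A union bound over $\mathcal B$ and the two signs ends the proof. ∎

### Step 4. A deviation bound for all vectors at once

Entrywise bounds would only reach sparsities of order $1/\nu$. The next lemma lets us reach $\nu^{-2}$, up to logarithms.

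**Lemma 3.** *Let $a_i(t)\in\mathbb R^n$ be predictable processes with $\|a_i(t)\|_\infty\le D$. Let $Z_t(x)$ be the sum of $\langle a_i(t_i),x\rangle^2$ over the indices $i$ whose ring time $t_i$ is at most $t$, and let*
$$\bar Z_t(x)=\frac1\rho\int_0^t\sum_{i\in U_{t'}}\langle a_i(t'),x\rangle^2\,dt' .$$
*For $0<\varepsilon\le1/10$, with probability at least $1-n^{-20}$, we have for all $t\le t_*$ and all $x\in\mathbb R^n$*
$$|Z_t(x)-\bar Z_t(x)|\le C\varepsilon\bar Z_t(x)+C\varepsilon^{-3}D^2\|x\|_1^2\Lambda^3 .$$

*Proof.* By scaling, let $D=\|x\|_1=1$. Let $M(v,u)$ count the rings up to time $t$ for which $|\langle a_i,v\rangle|>u$, and let $\bar M(v,u)$ be its compensator. Both are at most $n$. We have $Z_t(x)=\int_0^12uM(x,u)\,du$, and likewise for $\bar Z_t$ and $\bar M$.

The processes $\exp(\pm\varepsilon M-(e^{\pm\varepsilon}-1)\bar M)$ are martingales. By the maximal inequality,
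$$|M(v,u)-\bar M(v,u)|\le\varepsilon\bar M(v,u)+30N\Lambda/\varepsilon\qquad\text{for all }t, \tag{18}$$
except with probability $2n^{-30N}$. We require (18) for every $N\ge1$, every average $v$ of $N$ signed basis vectors, and every $u\in\{1/N,2/N,\dots,2\}$. The total failure probability is at most $\sum_N4N(2n)^Nn^{-30N}\le n^{-20}$.

Fix such a trajectory, a vector $x$, and $u\in[1/n,1]$. Let $N=\lceil4\Lambda/(\varepsilon u)^2\rceil$. Let $v$ be the average of $N$ independent vectors, each equal to $\operatorname{sign}(x_j)\mathbf e_j$ with probability $|x_j|$. For any $a$ with $\|a\|_\infty\le1$, Hoeffding's inequality gives
$$\mathbb P_v\big(|\langle a,v-x\rangle|>\varepsilon u\big)\le2n^{-2}.$$
Choose a multiple $u'$ of $1/N$ in $[(1-2\varepsilon)u,(1-\varepsilon)u]$. Then
$$M(x,u)\le\mathbb E_vM(v,u')+1,\qquad\mathbb E_v\bar M(v,u')\le\bar M(x,(1-3\varepsilon)u)+1 .$$
Averaging (18) over $v$ gives
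$$M(x,u)\le(1+\varepsilon)\bar M(x,(1-3\varepsilon)u)+C\Lambda^2\varepsilon^{-3}u^{-2}.$$
A threshold $u'\in[(1+\varepsilon)u,(1+2\varepsilon)u]$ gives in the same way
$$M(x,u)\ge(1-\varepsilon)\bar M(x,(1+3\varepsilon)u)-C\Lambda^2\varepsilon^{-3}u^{-2}.$$
We integrate both inequalities against $2u\,du$ over $[1/n,1]$. The levels below $2/n$ contribute at most $4/n$ to $Z_t$ and $\bar Z_t$, and the lemma follows. ∎

### Step 5. Sparse quadratic forms

For each $b\in\mathcal B'$, we apply Lemma 3 to $a_i=|c_i|^{1/2}H\mathbf e_i$. These vectors are taken just before time $t$, padded with zeros, and set to zero after the time $\tau'$ of Lemma 1. Thus $D=\Gamma\nu$. We take $\varepsilon=1/(\Gamma_4\Lambda)$, with $\Gamma_4$ fixed below. Together with Lemma 2, this excludes an event of probability at most $n^{-10}$. The rest of the proof is deterministic.

We claim that, at time $t_*$, for all $b\in\mathcal B'$ and all $S\subset U_{t_*}$ with $\#S\le2k$,
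$$\Big\|\frac{Q_S-z}\sigma-1-\frac{G_S-1}{(1-p)\,b}\Big\|\le\theta\omega. \tag{19}$$

Let $x$ be a unit vector supported in $S$, and put
$$\psi(t)=x^\top Qx-g,\qquad\psi^*=\sup_t|\psi(t)|,\qquad\pi(t)=\rho^{-1}\|Hx\|_2^2 .$$
A semidefinite matrix $M$ satisfies $\|Mx\|_2^2\le\|M\|\,|x^\top Mx|$. We apply this to $G_U$, and to $G_U-Q$, which is semidefinite by (6). Since $x^\top Gx\le2$, we obtain
$$\pi\le CL(1+\psi^*).$$
From $\|Qx-Hx-gx\|_2\le\nu$ we also get
$$\rho^{-1}\|Qx\|_2^2=\pi+(2g\psi+g^2)/\rho+O(\nu(1+\pi)).$$

No index of $S$ rings, so the jumps of $\psi$ add up to $-\chi Z_t(x)$. Moreover,
$$\chi\bar Z_t(x)=\int_0^t\big(c+O(\Gamma\nu)\big)\pi .$$
Inserting these relations in (9) and subtracting the equation of $g$ gives
$$\psi(t)=\psi(0)-\int_0^t\ell\psi-\chi\big(Z_t(x)-\bar Z_t(x)\big)+O\big(\Gamma L\nu(1+\psi^*)\big).$$
By Lemma 3 and $\|x\|_1^2\le2k$, the last two terms total at most $\varepsilon'(1+\psi^*)$, where
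$$\varepsilon'=\Gamma\big(\Gamma_4^{-1}+\mu\Lambda^{3/2}+\Gamma_4^3\,k\mu^2\Lambda^7\big)$$
and this $\Gamma$ does not depend on $\Gamma_4$. Choosing $\Gamma_4$ and then $A$, we make $\varepsilon'$ smaller than any prescribed $1/\Gamma$.

By (7), the equation without error terms is solved by $\psi_0=\psi(0)\sigma/(qb)$, and $|\psi_0|\le C$. Gronwall's lemma gives $\sup|\psi-\psi_0|\le\Gamma\varepsilon'(1+\psi^*)$. This implies first $\psi^*\le C$, and then $|\psi-\psi_0|\le\theta\omega|\sigma|$. Since $x^\top(Q-z)x=\sigma+\psi$ and $\psi(0)=x^\top Gx-1$, the claim (19) follows.

### Step 6. Reading off the constants

Let $T=T_{t_*}$. For $b=1$ we have $z=0$, $\sigma=1-\beta$ and $Q=\Phi_{T^c}^\top P_{\Omega^\perp}\Phi_{T^c}$. So (19) gives (i).

For (ii) we treat $\lambda_{\min}$. The proof for $\lambda_{\max}$ is the same, with the curves $z_{-b}$ and the eigenvalue inequalities reversed.

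Let $d=d_-/(1-p)\le1-\xi$, and let $b\in\mathcal B'$ be positive. By (19), the least eigenvalue of $(Q_S-z)/\sigma$ is within $\theta\omega$ of $1-d/b$. By (3), the inequality
$$\lambda_{\min}(G_{T\cup S})>f_-(b)$$
therefore holds if $b\ge d+2\theta\omega$, and fails if $b\le d-\theta\omega$.

A grid point in $[b_-+2\theta\omega,\,b_-+3\theta\omega]$ gives
$$\lambda_{\min}(G_{T\cup S})\ge f_-(b_-)-6\theta\eta^2.$$
If $b_-\ge\sqrt\beta+4\theta\omega$, a grid point in $[d-2\theta\omega,\,d-\theta\omega]$ gives the upper bound $f_-(b_-)+4\theta\eta^2$. In the remaining case, $f_-(\sqrt\beta)\le f_-(b_-)+8\theta\eta^2$. By interlacing and $26\theta\le\xi$, it is then enough to show
$$\lambda_{\min}(G_T)\le f_-(\sqrt\beta)+18\theta\eta^2. \tag{20}$$

If $\beta\le\theta^2$, then $\eta\ge0.9$ and $|f_\pm(\sqrt\beta)-1|\le3\theta$. So (20) follows from the unit diagonal of $G_T$.

If $\beta>\theta^2$, let $b_1,b_2,b_3$ equal $\sqrt\beta+u\theta\omega$ for $u=2,3,12$, and let $z_i=f_-(b_i)$. For a fixed $j\notin T$, the spectral theorem gives weights $\pi_\lambda\ge0$ on the spectrum of $G_T$ such that
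$$h(z):=1-Q(T,z)_{jj}=\sum_\lambda\frac{\pi_\lambda}{\lambda-z}.$$
By Lemma 1, $h(z_i)=\beta/b_i+O(\nu)$. Hence, for $i=2,3$,
$$h_i:=\frac{h(z_1)-h(z_i)}{z_1-z_i}=\sum_\lambda\frac{\pi_\lambda}{(\lambda-z_1)(\lambda-z_i)}=\frac{(1+O(\Gamma\nu))\,\beta}{(1-p)(b_1b_i-\beta)} .$$
The last two expressions give, respectively, the two sides of
$$\frac{\lambda_{\min}(G_T)-z_2}{\lambda_{\min}(G_T)-z_3}\ \le\ \frac{h_3}{h_2}\ =\ (1+O(\Gamma\nu))\,\frac{5\sqrt\beta+6\theta\omega}{14\sqrt\beta+24\theta\omega}\ \le\ \frac12 .$$
Thus $\lambda_{\min}(G_T)-z_2\le z_2-z_3\le18\theta\eta^2$. As $z_2\le f_-(\sqrt\beta)$, this proves (20) and Theorem 1. ∎

## 6. *i*BPDN and Instance Optimality for Almost Every Known Support

**Theorem 2.** *For every $\xi\in(0,1)$ there are constants $A$ and $C_\xi$ with the following property. Assume (1) and*
$$\sqrt2\,\delta_{2k}+\frac sn\le1-\xi .$$
*Then, for all but a fraction $n^{-8}$ of the sets $T$ of size $s$, for every $x\in\mathbb R^n$ and every $y$ with $\|y-\Phi x\|_2\le\epsilon$, every solution of iBPDN satisfies*
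$$\|x-x^*\|_2\le C_\xi\Big(\frac\epsilon\eta+\frac{e_0}{\sqrt\eta}\Big).$$

*Proof.* We have $\delta_{2k}\le(1-\xi)(1-p)/\sqrt2$, so Theorem 1 applies with accuracy $\xi/32$. By (i), $\widetilde\Phi$ has the RIP of order $2k$ with radius at most $1/\sqrt2-\xi/2$.

Cai and Zhang [9, Theorem 2.1] proved the following. If a matrix has RIP radius at most $\delta<1/\sqrt2$ at order $2k$, then BPDN recovers any $v$, from measurements with noise at most $\epsilon'$, with $\ell_2$ error at most $C_\delta(\epsilon'+k^{-1/2}\|v-v^k\|_1)$. By Section 4, the error $h=x^*-x$ thus satisfies
$$\|h_{T^c}\|_2\le C_\xi(\epsilon/\sqrt\eta+e_0). \tag{21}$$

The inequality $\|x^*_{T^c}\|_1\le\|x_{T^c}\|_1$ gives $\|h_{T^c}\|_1\le2\sqrt k\,(\|h_{T^c}\|_2+e_0)$. Split $h_{T^c}$ into blocks $v_1,v_2,\dots$ of $k$ entries, by decreasing amplitude. Then
$$\sum_j\|v_j\|_2\le\|h_{T^c}\|_2+k^{-1/2}\|h_{T^c}\|_1\le3\|h_{T^c}\|_2+2e_0. \tag{22}$$

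In (ii) we have $b_-\le\max(\sqrt\beta,1/\sqrt2)$, so $f_-(b_-)\ge\eta^2/16$. Hence $\lambda_{\min}(G_{T\cup S})\ge\eta^2/32$ whenever $\#S\le2k$. In particular, $\Omega$ is injective and $\|\Omega^\dagger\|\le6/\eta$.

We apply the same eigenvalue bound to the vector equal to $v_j$ on $T^c$ and to $-\Omega^\dagger\Phi v_j$ on $T$. Together with (i), it gives
$$\|\Omega^\dagger\Phi v_j\|_2\le\frac6\eta\,\|P_{\Omega^\perp}\Phi v_j\|_2\le\frac{12}{\sqrt\eta}\,\|v_j\|_2 .$$
Finally, $h_T=\Omega^\dagger\Phi h-\sum_j\Omega^\dagger\Phi v_j$ and $\|\Phi h\|_2\le2\epsilon$. The result follows from (21) and (22). ∎

## 7. Observations

First, the theorems apply where no RIP of order $s+2k$ holds. Let $m$ be a power of $4$, and let $\Phi$ be the union of the canonical and Walsh–Hadamard bases. Then $\mu=m^{-1/2}$ and $\delta_{2k}\le k/\sqrt m$. The indicator of a binary subspace of half dimension, together with its Walsh transform, yields a set $V$ of $2\sqrt m$ dependent columns. So $\delta_{s+2k}\ge1$ once $s\ge2\sqrt m$. Nevertheless, for large $m$ and an absolute constant $c_0>0$, Theorem 2 covers
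$$k\le\sqrt m/3,\qquad s\le m-m^{1-c_0}.$$
The sets $T\supset V$ show that some exceptional $T$ must be allowed.

Second, the hypothesis $\delta_{2k}<1-p$ of Theorem 1 is asymptotically sharp. In the same example, with $p$ fixed, most $T$ leave $(1-p+o(1))\,2\sqrt m$ indices of $V$ uncovered. For some $k=(1-p+o(1))\sqrt m$, two signals with at most $k$ entries outside of $T$ then have the same measurements, although $\delta_{2k}\le1-p+o(1)$. The factor $\sqrt2$ of Theorem 2 comes from [9], and we do not claim that it is optimal for this class of frames.

Third, no decoder improves the order $1/\eta$ of the noise constant. By (ii) with $\#S=1$, there is a vector $u\in\Sigma_{T\cup S}$ with $\|\Phi u\|_2=\epsilon$ and $\|u\|_2\ge\epsilon/(\sqrt3\,\eta)$. Both $u$ and $-u$ have $e_0=0$, and both are compatible with $y=0$.

Finally, condition (1) imposes no square-root bottleneck on the innovation. For fixed $\eta$ and $\mu=O(m^{-1/2})$, it allows $k$ of order $m/\log^7n$. Any RIP that the frame has in this range, with radius bounded below $1-p$, passes to the cancelled matrix.

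## 8. Connection to $\delta$-stable Embeddings and Random Subdictionaries

In [3], $\Phi$ is a $\delta$-stable embedding of $(\Sigma_{2k},\Sigma_T)$ if $\|\Phi u\|_2^2/\|u\|_2^2\in[1-\delta,1+\delta]$ for all nonzero $u\in\Sigma_{2k}+\Sigma_T$. Part (ii) of Theorem 1 determines the two extreme values of this ratio. Up to $\xi\eta^2$, they are $f_-(b_-)$ and $f_+(b_+)$, where $d_\pm$ are now the one-sided RIP radii of order $2k$ of $\Phi_{T^c}$.

There are two regimes. As long as $\delta_{2k}\le(1-p)\sqrt\beta$, the worst innovation has no first-order effect, and the best radius is within $\xi$ of
$$p(\rho-2)+2\sqrt{p(1-p)(\rho-1)}.$$
This value depends neither on $k$ nor on the frame. Once $d_-$ or $d_+$ exceeds $(1-p)\sqrt\beta$, the corresponding extreme value moves along $f_-$ or $f_+$. In the example of Section 7, the first regime has radius $2\sqrt{p(1-p)}<1$, while $\delta_{s+2k}\ge1$. This settles the comparison raised in [2] for these frames and almost every $T$.

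The values $f_\pm(\sqrt\beta)$ are the edges of the MANOVA law. Haikin, Zamir and Gavish [10] observed this law for random subsets of deterministic frames, and Kunisky [11] proved the convergence of the empirical spectrum. These works concern $G_T$ alone, whereas our subject is the effect of a set $S$ chosen after $T$. The shape of $f_\pm$ and the threshold $\sqrt\beta$ recall the transition of Baik, Ben Arous and Péché [12] for spiked covariance matrices, with $(G_S-1)/(1-p)$ in the role of the spike.

Supports made of a random part and an arbitrary part were studied, building on Tropp [6], by Kuppinger, Durisi and Bölcskei [7] and by Pope, Bracher and Studer [8]. The nearest statement to Theorem 2 is [8, Theorem 4], where the random part is known. It covers general pairs of dictionaries and has explicit constants. In our setting, its $\ell_1$ guarantee requires $s\mu^2\log n=O(1)$ and random signs on the innovation. Theorem 2 needs neither assumption, and covers noise and compressible signals.

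Several ideas in the proof come from elsewhere. Following a resolvent along characteristic curves is a standard method of random matrix theory, see [13]. The moving barrier is inspired by Batson, Spielman and Srivastava [14], and the trace exponential by Ahlswede and Winter [15]. Lemma 3 adapts to martingales Maurey's empirical method, used for the RIP in [16], and the level-set arguments of Bourgain and of Haviv and Regev [17].

## 9. Conclusion

For an incoherent unit-norm tight frame, cancelling a typical known support rescales the isometry defects of the remaining columns by $n/(n-s)$. The stability of *i*BPDN is therefore governed by the RIP at the order of the innovation, while the known support may use almost all the measurements.

The results are asymptotic, and we have optimized neither the exponent $A$ nor the power of the logarithm in (1). It remains open how small $m-s$ can be for a given frame, and which law replaces Theorem 1 for frames that are not tight.
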